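# Percolation and long range correlations for a penalized Ising model in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

The penalized Ising model gives each connected component $K$ of a binary image the extra weight $\exp(-\gamma/|K|)$. For every $\gamma>0$ and all values of the other parameters, the probability of a large finite component under a stationary Gibbs measure on $\mathbf Z^2$ is bounded in terms of the mixing coefficients of that measure. Hence, along any bounded continuous family of such measures which passes from a subcritical to a percolating regime, the supremum of the mixing coefficients obeys a power law lower bound. On the hexagonal pixel grid, no stationary colour symmetric Gibbs measure is exponentially mixing, at any temperature. For that grid this answers negatively Waagepetersen's question of whether there is a sharp transition from short to long range correlations. For weak interaction and weak penalty the stationary Gibbs measure is unique and the Gibbs sampler converges rapidly, and the slow decay is shown to affect the ordinary covariance function. The zero field model with eight neighbours is not decided.

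**Keywords:** decay of correlations, Gibbs sampler, Ising model, Markov connected component field, percolation, phase transition.

## 1 Introduction

Møller & Waagepetersen (1998) modified the Ising prior for binary images by giving each connected component $K$ of constant colour the additional weight $\exp(-\gamma/a(K))$, where $a(K)$ is the area. One attraction was that their simulations showed no sign of the long range dependence which makes the Ising model awkward in statistics. Waagepetersen (1997) proved that the Gibbs measure is nevertheless nonunique when the interaction parameter $\beta$ is large. He asked whether the model has a sharp transition of Ising type, with short range correlations below a critical value of $\beta$.

For the ferromagnetic Ising model, correlations decay exponentially when $\beta<\beta_c$ (Aizenman, Barsky & Fernández, 1987) and in a nonzero field $h$ (Lebowitz & Penrose, 1974). They take no notice of percolation. The black pixels begin to percolate at some value of $h$ even when all pixels are independent, and on the hexagonal grid the components are critical throughout the high temperature phase (Bálint, Camia & Meester, 2010). See Kertész (1989) for the distinction between geometric and thermodynamic transitions.

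In this paper it is shown that any penalty $\gamma>0$ makes percolation visible in the correlations. The main estimate, Theorem 1, needs no smallness assumption. Section 3 draws three consequences for stationary Gibbs measures in the plane.

- For every neighbourhood relation, every $\beta$ and every $\gamma>0$, varying $h$ leads either to nonuniqueness or to a power law lower bound on correlations.
- For $h=0$, first order boundary and components of high order, there is a further transition inside the region of nonuniqueness.
- For $h=0$ on the hexagonal grid, no colour symmetric measure has short range correlations. The subcritical phase of Waagepetersen's question does not exist on this grid.

Sections 4 and 5 treat small $|\beta|$ and $\gamma$. There the stationary Gibbs measure is unique, simulation is fast, and the covariance of two pixels has a slowly decaying negative tail.

Lower bounds on correlations usually rest on correlation inequalities, as for long range ferromagnets (Iagolnitzer & Souillard, 1977) and the critical random-cluster model with $1<q\le4$ (Duminil-Copin & Manolescu, 2022). Theorem 5 shows that the FKG inequality fails for the penalized model. Results for weak finite range perturbations of the Ising model (OpenAI, 2026) do not apply either, since the penalty has infinite range. The idea used here is that a one-pixel hole in a black component is slightly more likely to be filled when the component is small. Holes thus give local observables which measure the area of the whole component, and two distant holes in the same component compete with each other.

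## 2 Definitions

Let $\|\cdot\|$ be the maximum norm, $\Lambda_r(z)=\{i\in\mathbf Z^2:\|i-z\|\le r\}$ and $\Lambda_r=\Lambda_r(0)$. An image on $I\subseteq\mathbf Z^2$ is an element $x\in\{0,1\}^I$, where $1$ is black and $0$ is white.

Let $\sim$ be a symmetric, translation invariant relation between distinct pixels. It is assumed to hold for nearest neighbours and to have finite range $k$, so that $i\sim j$ implies $\|i-j\|\le k$. Each pixel has $\Delta$ neighbours. Examples are the first and second order relations, with four and eight neighbours, and the *hexagonal* relation $i-j\in\{\pm(1,0),\pm(0,1),\pm(1,1)\}$, whose graph is the triangular lattice. Paths refer to $\sim$, and a component is a maximal connected set of one colour. The boundary length may be measured with any symmetric, translation invariant subrelation $\approx$ of $\sim$.

For finite $I$ the model is

$$p(x)\propto\exp\Big(h\sum_i x_i-\beta\sum_{\{i,j\}:\,i\approx j}1(x_i\ne x_j)-\gamma V(x)\Big),\qquad V(x)=\sum_K\frac1{a(K)},\tag{1}$$

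where $K$ runs through the components of $x$. Waagepetersen (1997) considers $h=0$. A *Gibbs measure* on $\mathbf Z^2$ has conditional distributions given by (1) in every finite set. Here only terms affected by that set are kept, and $1/\infty=0$.

Write $x^{i,c}$ for $x$ with colour $c$ at $i$, and $\nabla_if(x)=f(x^{i,1})-f(x^{i,0})$. Then

$$\nabla_iV=U_i^1-U_i^0,\qquad U_i^c=\frac1{1+\sum_K a(K)}-\sum_K\frac1{a(K)},\tag{2}$$

where the sums are over the components of colour $c$ in $x_{I\setminus\{i\}}$ which are adjacent to $i$. The conditional probability $p_i(x)$ that $i$ is black has log odds

$$\lambda_i(x)=h+\beta\sum_{j\approx i}(2x_j-1)-\gamma\nabla_iV(x).\tag{3}$$

Unless otherwise stated, $|\beta|\le M$, $|h|\le M$ and $0<\gamma\le M$, where $M$ is arbitrary. Constants $c,C$ may depend on $M$ and on the relations.

The function (3) is bounded, and it changes by at most $C/r$ if $x$ is altered outside $\Lambda_r(i)$. The following facts are therefore standard (Georgii, 1988). Stationary Gibbs measures exist, and weak limits of Gibbs measures with converging parameters are Gibbs measures. Every Gibbs measure has *finite energy*: for some $\eta>0$, any pattern on a finite set $b$ has conditional probability at least $\eta^{|b|}$ given the other pixels. A stationary field with finite energy has almost surely at most one infinite component of each colour (Burton & Keane, 1989; their proof covers the relations used here).

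Correlations are measured by the nonincreasing mixing coefficient

$$\alpha_P(r)=\sup\frac{|P(E\cap F)-P(E)P(F)|}{|U|}.$$

The supremum is over finite nonempty sets $U$, events $E$ depending on $U$, and events $F$ depending on the pixels at distance at least $r$ from $U$. For bounded functions $f,g$ of these two sets of pixels,

$$|\mathrm{Cov}(f,g)|\le4|U|\,\|f\|_\infty\|g\|_\infty\,\alpha_P(r).\tag{4}$$

For the ferromagnetic Ising model, exponential decay of the covariance function implies exponential decay of $\alpha_P$, by the FKG inequality (Newman, 1980).

## 3 Phase transition

### 3.1 Large finite components force long range correlations

Let $D$ be the diameter of the component containing the origin.

**Theorem 1** *For every $B$ there are $A$ and $R_0$, depending only on $B$, $M$ and the relations, such that every stationary Gibbs measure $P$ satisfies*

$$P(R\le D<2R)\le R^{-B}+\gamma^{-1}R^{A}\,\alpha_P(\sqrt R)\quad\text{for all integers } R\ge R_0.$$

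Two definitions are needed. An *arm* of $(z,r)$ is a black component of the restricted image $x_{\Lambda_{2r}(z)}$ which meets both $\Lambda_r(z)$ and the *rim* $\Lambda_{2r}(z)\setminus\Lambda_{2r-k}(z)$. The set of these arms is $\mathcal A(z,r)$. An arm $Q$ has at least $cr$ pixels, and $Q^*$ denotes the component of the full image which contains it.

A *slot* is a pixel $i\in(k+1)\mathbf Z^2$, of either colour, such that $\Lambda_k(i)\setminus\{i\}$ is black. It is a slot of $Q$ if $\Lambda_k(i)\setminus\{i\}\subseteq Q$.

The next lemma uses only finite energy and is proved in the appendix.

**Lemma 1** *There is a constant $C_1$ such that, for all $z$ and all large $r$, the following holds with probability at least $1-e^{-\sqrt r}$. Every arm of $(z,r)$ has at least $\sqrt r$ slots, and $|\mathcal A(z,r)|\le C_1r/\log r$.*

Fix an integer $m\ge1$ and define

$$N(s)=E\sum_{Q\in\mathcal A(0,s)}\frac1{a(Q^*)^{m+1}},\qquad N(s,r)=E\sum_{Q\in\mathcal A(0,s)}\frac{|Q^*\cap(\Lambda_{12r}\setminus\Lambda_{6r})|}{a(Q^*)^{m+2}}.$$

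Infinite components contribute zero. Constants which may depend on $m$ are written $C_m$.

**Lemma 2** *There is a constant $C_2$, not depending on $m$, such that for $s_0(m)\le s\le r\le s^6$,*

$$N(s,r)\le\frac{C_2}{m\log s}N(s)+C_ms^{16}\big(\gamma^{-1}\alpha_P(s)+e^{-\sqrt s}\big).$$

*Proof:* The annulus $\Lambda_{12r}\setminus\Lambda_{6r}$ is covered by a bounded number of boxes $\Lambda_r(v)$ with $\|v\|\ge5r$. It suffices to prove the bound with one such box in place of the annulus. The boxes $\Lambda_{2s}$ and $\Lambda_{2r}(v)$ are at distance at least $s$.

Let $H$ be the set of slots $i$ for which $\Lambda_k(i)$ lies in one of these two boxes. It is determined by the pixels outside $(k+1)\mathbf Z^2$. Let $\mathcal G$ be generated by $H$ and $X_{H^c}$, and let $\hat X$ be $X$ with all of $H$ coloured black.

The set $\Lambda_k(i)\setminus\{i\}$ is connected and contains all neighbours of $i$. Making a slot white therefore removes one pixel from a black component, creates a white singleton, and changes no other connection. So the black components of $X$, and its arms in the two boxes, correspond bijectively to those of $\hat X$. Each component $K$ has at least half the area of its counterpart $\hat K$.

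Let $E_\rho$ denote expectation when the $X_i$, $i\in H$, are independent with mean $\rho$, where
$$\log\frac{\rho}{1-\rho}=h+\gamma+\beta\,\#\{j:j\approx0\}.$$
By (1), the conditional law of $X_H$ given $\mathcal G$ is this product law reweighted by $\prod_Kw(a(K))$. Here $w(t)=e^{-\gamma/t}$, and the product is over the black components with slots in $H$. In particular, slots of different components are conditionally independent.

Put $\xi_i=(X_i-\rho)/(\rho(1-\rho))$, so that $E_\rho[\xi_if]=E_\rho[\nabla_if]$. For distinct slots $i_1,\dots,i_l\in H$ of a finite component $K$, define

$$\psi_l(K)=(-1)^{l+1}E[\xi_{i_1}\cdots\xi_{i_l}\mid\mathcal G].$$

The conditional expectation equals $E_\rho[d_l]/E_\rho[w(a(K))]$, where $d_l$ is the $l$'th forward difference of $w$ at $a(K)-X_{i_1}-\dots-X_{i_l}$. This difference is a value of $w^{(l)}$ at a point within distance $l$ of $a(K)$. Uniformly for $\gamma\le M$,

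$$w^{(l)}(t)=(-1)^{l+1}\gamma\,l!\,t^{-l-1}\big(1+O_l(1/t)\big).$$

Hence, if $K$ contains an arm in one of the boxes, $l\le m+1$ and $s\ge s_0(m)$,

$$\tfrac12\gamma\,l!\,E[a(K)^{-l-1}\mid\mathcal G]\le\psi_l(K)\le2\gamma\,l!\,E[a(K)^{-l-1}\mid\mathcal G].\tag{5}$$

For infinite $K$ the same definition gives $\psi_l(K)=0$, so (5) still holds.

In each $Q\in\mathcal A(0,s)$ select $m$ slots, and in each $Q'\in\mathcal A(v,r)$ select one slot $i(Q')$. The selection is to depend only on $\hat X$ in the box concerned. Arms with too few slots are omitted from the sums below. Put $u(Q')=|\hat Q'\cap\Lambda_r(v)|$ and

$$F=(-1)^{m+1}\sum_Q\ \prod_{i\text{ selected in }Q}\xi_i,\qquad G=\sum_{Q'}u(Q')\,\xi_{i(Q')}.$$

Then $F$ depends only on $\Lambda_{2s}$ and $G$ only on $\Lambda_{2r}(v)$. Moreover $|F|\le C_ms^2$ and $|G|\le Cr^2$. Both have nonnegative mean by (5), so (4) gives

$$E[FG]\ge-C_ms^{16}\alpha_P(s).\tag{6}$$

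On the other hand, conditional independence gives

$$E[FG\mid\mathcal G]=\sum_{Q^*\ne Q'^*}u(Q')\psi_m(Q^*)\psi_1(Q'^*)-\sum_{Q^*=Q'^*}u(Q')\psi_{m+1}(Q^*),\tag{7}$$

where both sums are over pairs $(Q,Q')$.

Let $\Omega\in\mathcal G$ be the event that the conclusions of Lemma 1 hold in both boxes. On $\Omega$ no arm is omitted, and

$$\sum_{Q'}u(Q')\psi_1(Q'^*)\le\sum_{Q'}\frac{8\gamma}{|\hat Q'|}\le\frac C{\log s}.$$

Since $Q^*$ leaves $\Lambda_{2r}(v)$, each of its pixels in $\Lambda_r(v)$ belongs to an arm $Q'$. So for fixed $Q$, the weights $u(Q')$ in the last sum of (7) add up to at least $|Q^*\cap\Lambda_r(v)|$. By (5), on $\Omega$,

$$E[FG\mid\mathcal G]\le\gamma\,m!\;E\Big[\frac{2C}{\log s}\sum_Q\frac1{a(Q^*)^{m+1}}-\frac{m+1}2\sum_Q\frac{|Q^*\cap\Lambda_r(v)|}{a(Q^*)^{m+2}}\;\Big|\;\mathcal G\Big].$$

Both sides are always bounded in absolute value by $C_m\gamma s^{16}$, and $P(\Omega^c)\le2e^{-\sqrt s}$. Take expectations and compare with (6). $\square$

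*Proof of Theorem 1:* Choose $m\ge\max\{18C_2,B+3\}$, let $R$ be large, and put
$$\delta=R^{-3m}+\gamma^{-1}R^{17}\alpha_P(\sqrt R).$$
Let $s$ be a power of two with $64\sqrt R\le s\le R$.

In $N(s)$ write $a(Q^*)^{-m-1}=\sum_{y\in Q^*}a(Q^*)^{-m-2}$ for finite $Q^*$, and split according to the position of $y$. If $Q^*$ leaves $\Lambda_{R^3}$ then $a(Q^*)\ge cR^3$, so the pixels outside $\Lambda_{R^3}$ contribute at most $C_mR^{-3m}$. The set $\Lambda_{R^3}\setminus\Lambda_{6s}$ is covered by the annuli of Lemma 2 with $r=s,2s,4s,\ldots\le R^3$. There are at most $9\log s$ of these, so they contribute at most $N(s)/2+C_m\delta$. Thus

$$N(s)\le2\,E\sum_{Q\in\mathcal A(0,s)}\frac{|Q^*\cap\Lambda_{6s}|}{a(Q^*)^{m+2}}+C_m\delta.\tag{8}$$

The remaining pixels are handled at the scale $s'=s/64$. Each $Q\in\mathcal A(0,s)$ contains pixels $i_1,i_2$ with $\|i_1\|\le s$ and $3s/2\le\|i_2\|\le3s/2+k$. Choose $z_j\in s'\mathbf Z^2$ within distance $s'$ of $i_j$. Then $\Lambda_{2s'}(z_j)\subseteq\Lambda_{2s}$, and $Q$ contains an arm of $(z_j,s')$. Different arms $Q$ contain different small arms.

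The boxes $\Lambda_{6s'}(z_1)$ and $\Lambda_{6s'}(z_2)$ are disjoint. So every $y\in\Lambda_{6s}$ satisfies $6s'<\|y-z_j\|\le512s'$ for at least one $j$. The number of possible centres $z_j$ is bounded. By stationarity, the expectation in (8) is therefore at most $C\sum_{j=0}^6N(s',2^js')$. Lemma 2 now gives

$$N(s)\le\frac C{\log R}\,N(s/64)+C_m\delta .$$

Start from the power of two $s\in(R/16,R/8]$ and iterate at least $c\log R$ times. Since $N\le CR^2$ at all these scales, and $(C/\log R)^{c\log R}$ decays faster than any power of $R$, we obtain $N(s)\le C_m\delta$.

If the origin is black and $R\le D<2R$, its component contains an arm of $(0,s)$ and has area at most $4R^2$. This event therefore has probability at most

$$(4R^2)^{m+1}N(s)\le C_m\big(R^{2-m}+\gamma^{-1}R^{2m+19}\alpha_P(\sqrt R)\big).$$

Exchanging the colours, which replaces $h$ by $-h$, gives the same bound for white. The theorem follows with $A=2m+20$. $\square$

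### 3.2 Crossing a percolation threshold

For a stationary random set, let $q(r)$ be the probability that it contains a path from $\Lambda_r$ to the complement of $\Lambda_{2r}$. For $r\ge k$, a crossing at scale $20r$ contains crossings at scale $r$ around two points of $r\mathbf Z^2\cap\Lambda_{42r}$ which are at least $18r$ apart. This gives the familiar rescaling inequality (cf. Kesten, 1982)

$$q(20r)\le C_0\big(q(r)^2+\epsilon(r)\big),\tag{9}$$

where $C_0$ is absolute and $\epsilon(r)$ bounds the covariance of two such crossing events.

Write $q_P$ when the set consists of the black pixels under $P$. In that case one may take $\epsilon(r)=Cr^2\alpha_P(r)$. Call $P$ *subcritical* if $q_P(r)\to0$, and *percolating* if an infinite black component has positive probability.

**Theorem 2** *There is an $A$, depending only on $M$ and the relations, with the following property. Let $(P_t)_{0\le t\le1}$ be a weakly continuous family of stationary Gibbs measures with a common $\gamma\in(0,M]$ and with $|\beta|,|h|\le M$. If $P_0$ is subcritical and $P_1$ is percolating, then*

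$$\sup_t\alpha_{P_t}(r)\ge r^{-A}\quad\text{for all sufficiently large integers } r.\tag{10}$$

*Proof:* The probabilities $q_{P_1}(R)$ are bounded away from zero, and $q_{P_t}(R)$ is continuous in $t$. Fix a sufficiently small $\epsilon\le20^{-3}/C_0$. For every large $R$ there is then a member $P$ of the family with $q_P(R)=\epsilon$.

Let $A_1$ be the exponent of Theorem 1 for $B=3$. Suppose that $\alpha_P(\sqrt R)\le R^{-2A_1-7}$. By induction, (9) gives
$$q_P(20r)\le20^{-3}q_P(r)+CR^{-3}\le\epsilon$$
for $r=R,20R,\ldots\le R^2$. The last such $r$ therefore has $q_P(r)\le CR^{-3}$, whence $P(X_0=1,\,D>4R^2)\le CR^{-3}$. Also $P(X_0=1,\,D\ge R)\ge\epsilon/|\Lambda_R|$. Together these give

$$P(R\le D\le4R^2)\ge c\,\epsilon R^{-2}.$$

But Theorem 1, summed over dyadic scales, bounds the left side by $C(1+\gamma^{-1})R^{-3}$. This is a contradiction for large $R$. Taking $R$ to be a square gives (10) with $A=4A_1+14$. $\square$

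**Corollary 1** *Let the relations, $\beta\in\mathbf R$ and $\gamma>0$ be arbitrary. There is an $h_0$ such that one of the following holds. Either some $h\in[-h_0,h_0]$ has more than one stationary Gibbs measure, or the family of stationary Gibbs measures indexed by $h\in[-h_0,h_0]$ satisfies (10) for some $A$.*

*Proof:* By (3), one can choose $h_0$ so that $p_i<1/(2\Delta)$ when $h=-h_0$, and so that $\inf p_i$ exceeds the site percolation threshold when $h=h_0$. The choice is uniform over bounded sets of $(\beta,\gamma)$. Comparison with independent pixels shows that the two end measures are subcritical and percolating, respectively. If the stationary Gibbs measure is unique for each $h$, it is continuous in $h$ by compactness. Apply Theorem 2. $\square$

In the next corollary, a *white phase* is a limit point of translation averages of the distributions in large boxes with white exterior.

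**Corollary 2** *Let $h=0$ and $\gamma>0$, let $\approx$ be the first order relation, and let $i\sim j$ mean $0<\|i-j\|\le k$. For $k\ge k_0(\gamma)$ there are $\beta_1<\beta_2$ with the following properties. The Gibbs measure is nonunique for all $\beta\ge\beta_1$. Every weakly continuous family of stationary Gibbs measures indexed by $\beta\in[\beta_1,\beta_2]$ which ends in a white phase at $\beta_2$ satisfies (10) for some $A$.*

Thus the white phase either jumps or loses its short range correlations within the ordered region.

*Proof:* A *contour* is a simple cycle of the dual square lattice all of whose edges separate different colours. Reversing the colours inside a cycle $\Gamma$ affects only components which come within distance $k$ of $\Gamma$. A square of side $k$ meets at most two components. So $V$ changes by at most $C'|\Gamma|$, with $C'$ independent of $k$. In a box with white exterior, given edge-disjoint cycles $\Gamma_1,\dots,\Gamma_n$ are therefore all contours with probability at most

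$$\exp\Big(-(\beta-C'\gamma)\sum_j|\Gamma_j|\Big).\tag{11}$$

Peierls' argument now gives nonuniqueness for $\beta\ge\beta_1$, with $\beta_1$ independent of $k$.

At $\beta_1$ the finite energy constant $\eta$ is also independent of $k$, so every Gibbs measure dominates independent pixels of density $\eta$. Divide the plane into squares of side $\lfloor k/2\rfloor$. For large $k$ each square contains a black pixel with probability close to one, and black pixels in adjacent squares are neighbours. So every Gibbs measure at $\beta_1$ is percolating.

Finally fix $k$. In a box with white exterior, decompose the edges separating different colours into edge-disjoint contours. Every black pixel lies inside a contour with maximal interior. Two such contours containing neighbouring pixels are within distance $k$ of each other. A black path from $i$ to distance $r$ therefore yields a chain of distinct contours of total length at least $r/(k+1)$, the first surrounding $i$ and each within distance $k$ of the previous one. There are at most $\prod_jCk^2\ell_j^23^{\ell_j}$ such chains with lengths $\ell_j$. For large $\beta_2$, (11) shows that the path has exponentially small probability. White phases at $\beta_2$ are thus subcritical, and Theorem 2 applies. $\square$

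### 3.3 The hexagonal grid

**Theorem 3** *Let $\sim$ be the hexagonal relation and $h=0$. There is an $A$, depending only on $M$, such that for $|\beta|\le M$ and $0<\gamma\le M$, every stationary Gibbs measure $P$ which is invariant under exchange of the colours satisfies*

$$\alpha_P(r)>r^{-A}\quad\text{for infinitely many integers } r.$$

*In particular this holds whenever the stationary Gibbs measure is unique.*

The proof must exclude that both colours percolate. Finite energy alone does not do so (Häggström & Mester, 2009). For other results on planar percolation without the FKG inequality, see Beffara & Gayet (2017) and Klausen & Kravitz (2026).

*Proof:* Suppose that $\alpha_P(r)\le r^{-A}$ for all large integers $r$. Then $P$ is ergodic, and if $A$ is large enough Theorem 1 gives

$$P(r\le D<\infty)\le Cr^{-5}.\tag{12}$$

Constants in this proof may depend on $P$.

Every box has a horizontal black crossing or a vertical white crossing, so $P(D\ge r)\ge c/r$. By (12), $P(D=\infty)>0$. By symmetry and ergodicity, each colour has almost surely exactly one infinite component. Call the black one $\mathbf C$. We show that $\mathbf C$ surrounds large boxes, which is a contradiction.

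*Step 1.* Let $E(s,n)$ be the event that $X_{\Lambda_n}$ has two distinct black components joining $\Lambda_s$ to the boundary of $\Lambda_n$. On this event, by planar duality, the annulus $\Lambda_n\setminus\Lambda_s$ is crossed by four paths of alternating colours. By planarity, the two black paths and the two white paths cannot both be joined in their own colour within $\mathbf Z^2\setminus\Lambda_s$.

Choose a pair which is not joined, and give all of $\Lambda_s$ the other colour. This produces two distinct components of one colour, both crossing the annulus. Almost surely one of any two such components is finite. Finite energy and (12) give

$$P(E(s,n))\le C_sn^{-5}.\tag{13}$$

*Step 2.* Call a pixel *remote* if its distance to $\mathbf C$ exceeds $s$, and apply (9) to the set of remote pixels. For $r\ge s$, the crossing event is determined by $\mathbf C\cap\Lambda_{3r+1}$. Replace $\mathbf C$ by the set of black pixels $i$ whose component leaves $\Lambda_r(i)$. The event then depends only on $\Lambda_{5r}$, and by (12) it has been changed on a set of probability at most $Cr^{-3}$. So we may take
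$$\epsilon(r)=C\big(r^{-3}+r^2\alpha_P(r)\big),$$
with $C$ independent of $s$. Furthermore $q(s)\le C\,P(\mathbf C\cap\Lambda_{s/4}=\emptyset)$, which tends to zero as $s\to\infty$. Fix $s$ large. Then (9) gives $q(r)\to0$ along $r=20^js$.

*Step 3.* For such $r$, with probability tending to one there is no remote crossing. By duality, $\Lambda_{2r+1}\setminus\Lambda_{r-1}$ then contains a circuit of non-remote pixels around the origin. By (13), with probability tending to one, no translate of $E(s+1,r/2)$ centred in $\Lambda_{2r+1}$ occurs.

For each pixel $i$ of the circuit choose a pixel of $\mathbf C$ in $\Lambda_s(i)$. The choices for $i$ and its successor both lie in $\Lambda_{s+1}(i)$, so they are joined by a black path in $\Lambda_{r/2}(i)$. These boxes are convex and avoid $\Lambda_{r/4}$. The concatenated black path therefore winds around $\Lambda_{r/4}$. Hence the infinite white component misses $\Lambda_{r/4}$ with probability tending to one, which is impossible. $\square$

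## 4 Simulation: The single-site Gibbs sampler

In this section the field may vary from pixel to pixel and need not be bounded. This includes the posterior distribution for conditionally independent pixel observations with positive likelihoods. The Gibbs sampler is run in continuous time, each pixel being updated at rate one.

**Theorem 4** *There is an $\epsilon_0>0$, depending only on $\Delta$, such that the following holds when $\gamma\ge0$ and $|\beta|+\gamma\le\epsilon_0$. For every finite $I$, all fields $(h_i)$ and every initial image, the total variation distance from equilibrium at time $t$ is at most $2|I|e^{-t/2}$. For every constant field there is exactly one stationary Gibbs measure.*

The condition of Dobrushin (1968) cannot be used. Pixels at distance $r$ on a thin component interact with strength of order $\gamma/r$, and this is not summable. The proof below averages the interaction over time instead.

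Fix a pixel $i$. For $j\sim i$ let $\phi_j$ be the reciprocal area of the component of $j$ in $x_{I\setminus\{i\}}$.

**Lemma 3** *If $l\ne i$ and $l\not\sim i$, then $0\le\nabla_l\nabla_iV\le2\sum_{j\sim i}|\nabla_l\phi_j|$.*

*Proof:* With $l$ white, let $a_1,\dots,a_n$ be the areas of the black components of $x_{I\setminus\{i\}}$ adjacent to both $i$ and $l$. If $n=0$ then $\nabla_lU_i^1=0$. Otherwise let $b=\sum_ta_t$, and let $e$ be the total area of the other black components adjacent to $i$. Making $l$ black merges the $n$ components into one of area $a'\ge b$. By (2),

$$\nabla_lU_i^1=\sum_t\frac1{a_t}-\frac1{a'}-\Big(\frac1{1+e+b}-\frac1{1+e+a'}\Big).$$

The bracket lies between $0$ and $1/b-1/a'$. Also $\sum_t1/a_t\ge n^2/b\ge(2n-1)/a'$. Hence
$$0\le\nabla_lU_i^1\le2\sum_t\Big(\frac1{a_t}-\frac1{a'}\Big).$$
The terms of the last sum are values of $|\nabla_l\phi_j|$ for distinct black neighbours $j$ of $i$. The term $-\nabla_lU_i^0$ is treated in the same way, using the white neighbours. $\square$

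Let $\mathcal L$ be the generator of the sampler, and $\mathcal L_i$ the generator with pixel $i$ held black. Put $J_{il}=\nabla_ip_l$. For a family $g=(g_i)$ of functions, with $g_i$ not depending on $x_i$, define $(Jg)_i(x)=\sum_{l\ne i}J_{il}(x)g_l(x^{i,0})$. An update at $l$ maps $f$ to $f(x^{l,0})+p_l\nabla_lf$. Applying $\nabla_i$ to this expression gives

$$\nabla_i\mathcal Lf=(\mathcal L_i-1)\nabla_if+(J\nabla f)_i.\tag{14}$$

This is a discrete form of the identity of Helffer & Sjöstrand (1994).

**Lemma 4** *Let $|\beta|+\gamma\le1$. With $C$ depending only on $\Delta$,*

$$\int_0^\infty e^{-t/2}\,e^{t\mathcal L_i}\Big(\sum_l|J_{il}|\Big)\,dt\le\kappa:=C(|\beta|+\gamma).$$

*This also holds on a torus, and for the conditional distribution in a box given any exterior image.*

*Proof:* Let $r_l$ be the rate at which $\mathcal L_i$ changes the colour of $l$. We have $r_l\ge p_l(1-p_l)$ at $x^{i,1}$, and $|\nabla_i\lambda_l|\le C(|\beta|+\gamma)$. The mean value theorem therefore gives $|J_{il}|\le Cr_l|\nabla_i\lambda_l|$. By Lemma 3,

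$$\sum_l|J_{il}|\le C(|\beta|+\gamma)+C\gamma\sum_{j\sim i}\sum_lr_l|\nabla_l\phi_j|.$$

A change at $l$ can decrease $\phi_j=1/a$ only if $l=j$ or $l$ is one of the at most $\Delta a$ pixels adjacent to the component. These decreases add up to at most $1+\Delta$. Consequently

$$\sum_lr_l|\nabla_l\phi_j|\le\mathcal L_i\phi_j+2(1+\Delta).$$

Since $0\le\phi_j\le1$, integration by parts gives $\int_0^\infty e^{-t/2}e^{t\mathcal L_i}\mathcal L_i\phi_j\,dt\le1$. The lemma follows. $\square$

*Proof of Theorem 4:* Choose $\epsilon_0$ so that $\kappa\le1/2$. Put $[f]=\max_i\|\nabla_if\|_\infty$ and $u_i(t)=\nabla_ie^{t\mathcal L}f$. By (14),

$$u_i(t)=e^{t(\mathcal L_i-1)}u_i(0)+\int_0^te^{\tau(\mathcal L_i-1)}\big(Ju(t-\tau)\big)_i\,d\tau.\tag{15}$$

By Lemma 4, the quantity $S=\sup_{\tau\le t}e^{\tau/2}[e^{\tau\mathcal L}f]$ satisfies $S\le[f]+\kappa S$. Thus

$$[e^{t\mathcal L}f]\le2e^{-t/2}[f].\tag{16}$$

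For an indicator $f$, the oscillation of $e^{t\mathcal L}f$ is then at most $2|I|e^{-t/2}$. This is the first assertion.

Next let $\pi,\pi'$ be the conditional distributions in $\Lambda_n$ for two exterior images, with generators $\mathcal L,\mathcal L'$. Their conditional probabilities satisfy $\sum_l\|p_l'-p_l\|_\infty\le Cn\log n$, by the bound $C/r$ noted after (3). By (16),

$$|\pi'f-\pi f|=\Big|\int_0^\infty\pi'\big((\mathcal L'-\mathcal L)e^{t\mathcal L}f\big)\,dt\Big|\le C[f]\,n\log n .$$

Let $f$ be the average of the translates within $\Lambda_n$ of a fixed local function, so that $[f]=O(n^{-2})$. Letting $n\to\infty$ shows that all stationary Gibbs measures give this local function the same mean. $\square$

## 5 The covariance function

For weak parameters the slow decay of section 3 can be seen in the colours of two single pixels.

**Theorem 5** *There are $\epsilon_1>0$, $h_0$ and $A$, depending only on the relations, such that the following holds for the stationary Gibbs measure when $\gamma>0$ and $|\beta|+\gamma\le\epsilon_1$.*

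*(a) For the hexagonal relation and $h=0$, there are infinitely many $y$ with*
$$\mathrm{Cov}(X_0,X_y)\le-\|y\|^{-A}.$$

*(b) For any relation, there are infinitely many $y$ for which this inequality holds for some $h\in[-h_0,h_0]$, which may depend on $y$.*

The proof rests on a substitute for Newman's inequality. Write $t^-=\max\{-t,0\}$.

**Lemma 5** *Let $A\ge1$ and $|h|\le M$. If $|\beta|+\gamma$ is small enough, depending on $A$, $M$ and the relations, then*

$$\alpha_P(r)\le Cr^{-A}\Big(1+\sum_y\|y\|^A\,\mathrm{Cov}(X_0,X_y)^-\Big),\qquad r\ge1,$$

*where $C$ may also depend on $A$.*

*Proof:* Let $\pi$ be the model on a torus of side $n$. Its limit points as $n\to\infty$ are stationary Gibbs measures, so $\pi$ converges to $P$ by Theorem 4.

Let $\mathcal R_i=(1-\mathcal L_i)^{-1}$ and $(\mathcal Rg)_i=\mathcal R_ig_i$. The operator $\mathcal R_i$ is a Markov kernel which is reversible for $\pi(\cdot\mid X_i=1)$. By finite energy, this measure is comparable to $\pi$ on nonnegative functions not depending on $x_i$. Reversibility of $\mathcal L$ and integration of (15) give

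$$\mathrm{Cov}_\pi(f',f)=\sum_i\pi\Big[p_i(1-p_i)\,\nabla_if'\int_0^\infty u_i(t)\,dt\Big],\qquad\int_0^\infty u(t)\,dt=\sum_{d\ge0}(\mathcal RJ)^d\,\mathcal R\nabla f.\tag{17}$$

Let $|J|$ be the operator $J$ with $|J_{il}|$ in place of $J_{il}$. By Lemma 4, $\mathcal R|J|$ has supremum norm at most $\kappa$, so the series converges. Put $e^y_i=1(i=y)$ and define

$$\Pi_d(y)=\pi\big[((\mathcal R|J|)^de^y)_0\big],\quad T(y)=\pi|J_{0y}|,\quad\omega(y)=\min\{\|y\|,r\}^A,\quad\Sigma=\sum_y\omega(y)T(y).$$

*Step 1.* We show that for $d\ge1$,

$$\sum_y\omega(y)\Pi_d(y)\le Cd^{A+1}(C\kappa)^{d-1}\,\Sigma.\tag{18}$$

Since $\nabla_i\lambda_l=\nabla_l\lambda_i$ and the log odds are bounded, $|J_{il}|\le C|J_{li}|$. Let $g\ge0$ be a translation covariant family. Finite energy, translation invariance and reversibility give, in that order,

$$\pi[(|J|\mathcal Rg)_0]\le C\sum_l\pi\big[|J_{l0}|\,\mathcal R_lg_l\big]=C\,\pi\Big[\Big(\sum_l|J_{0l}|\Big)\mathcal R_0g_0\Big]\le C'\pi\Big[g_0\,\mathcal R_0\sum_l|J_{0l}|\Big].$$

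By Lemma 4 the right side is at most $C'\kappa\,\pi[g_0]$.

Expand $\Pi_d(y)$ as a sum over sequences $0=i_0,i_1,\dots,i_d=y$, and use $\omega(y)\le d^A\sum_j\omega(i_j-i_{j-1})$. In the $j$'th term, the last $d-j$ steps contribute at most $\kappa^{d-j}$ in supremum norm. What remains is $\pi[(\mathcal R(|J|\mathcal R)^{j-1}g)_0]$ with $g_i=\sum_l|J_{il}|\,\omega(l-i)$. This is at most $C(C\kappa)^{j-1}\Sigma$, which proves (18).

*Step 2.* We show that

$$\lim_{L\to\infty}\limsup_{n\to\infty}\sum_{\|y\|>L}T(y)=0.\tag{19}$$

For large $\|y\|$, Lemma 3 gives $T(y)\le C\sum_{j\sim0}\pi|\nabla_y\phi_j|$. At the cost of a factor $\eta^{-2}$, we may require $0$ and $y$ to have the colour opposite to that of $j$. Then $|\nabla_y\phi_j|$ vanishes unless $y$ is adjacent to the component $K$ of $j$. In that case it equals $1/a(K)-1/a'(K)$, where $a'(K)$ is the area after $y$ has been given the colour of $K$. Translate $y$ to the origin and sum over the positions of $j$ in $K$. This gives

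$$\sum_{\|y\|>L}T(y)\le C\,\pi\Big[\sum_K\Big(1-\frac{a(K)}{a'(K)}\Big)1(a(K)\ge cL)\Big],$$

where $K$ runs through the components adjacent to $0$ in the image with $0$ deleted.

Let $E_s$ be the event that $X_{\Lambda_{ks}\setminus\{0\}}$ has two distinct components of one colour which are adjacent to $0$ and have area at least $s$. Outside $E_s$, and for $cL\ge s$, each $K$ counted above has $a'(K)-a(K)\le1+\Delta s$. The right side is therefore at most $C(s/L+\pi(E_s))$.

The event $E_s$ is local, so $\pi(E_s)\to P(E_s)$. If $E_s$ occurs for infinitely many $s$, the image with $0$ deleted has two infinite components of one colour. By finite energy and the Burton–Keane theorem this has probability zero. Hence $P(E_s)\to0$, and (19) follows.

*Step 3.* Apply (17) to $f'=X_0$ and $f=X_y$, where $y\ne0$ and $y\not\sim0$. The term $d=0$ vanishes. By Lemma 3, $J_{0y}\le0$, so the term $d=1$ is at most $-cT(y)$. Thus

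$$cT(y)\le\mathrm{Cov}_\pi(X_0,X_y)^-+\sum_{d\ge2}\Pi_d(y).$$

Multiply by $\omega(y)$, sum over $\|y\|\le L$, and use (18). For small $\kappa$ this gives

$$\Sigma\le C+C\sum_{\|y\|\le L}\|y\|^A\,\mathrm{Cov}_\pi(X_0,X_y)^-+C\kappa\Sigma+r^A\sum_{\|y\|>L}T(y).$$

Take $\kappa$ so small that $C\kappa\le1/2$. Let $n\to\infty$ and then $L\to\infty$. By (19),

$$\limsup_{n\to\infty}\Sigma\le C\Big(1+\sum_y\|y\|^A\,\mathrm{Cov}(X_0,X_y)^-\Big).$$

Finally let $f'$ be the indicator of an event depending on $U$, and $f$ the indicator of a cylinder event at distance at least $r$ from $U$. By (17) and (18),

$$|\mathrm{Cov}_\pi(f',f)|\le|U|\sum_{d\ge1}\sum_{\|y\|\ge r}\Pi_d(y)\le C|U|\,r^{-A}\,\Sigma .$$

Let $n\to\infty$, and approximate general events by cylinder events. $\square$

*Proof of Theorem 5:* Choose $h_0\ge1$ as in Corollary 1, uniformly for $|\beta|,\gamma\le1$, and put $M=h_0$. Let $A_0$ be the larger of the exponents in Theorems 2 and 3. It does not depend on $\beta$ or $\gamma$. Choose $\epsilon_1\le\min\{\epsilon_0,1\}$ so that Lemma 5 applies with exponent $A_0+1$, and let $A=A_0+4$.

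If (a) failed, the sum in Lemma 5 would be finite. Then $\alpha_P(r)=O(r^{-A_0-1})$, contrary to Theorem 3. If (b) failed, the same bound would hold uniformly for $|h|\le h_0$, contrary to Corollary 1 and the uniqueness in Theorem 4. $\square$

## 6 Discussion

The penalty is aimed at small components, and its effect on the weight of a large component tends to zero. Section 3 shows that this small remainder still changes the phase diagram. Percolation thresholds, which leave no trace in the correlations of the Ising model, cannot be crossed with uniformly short range correlations.

For weak parameters the effect does not obstruct simulation. The Gibbs sampler needs only $O(|I|\log|I|)$ updates, and (16) and (17) give $\sum_y|\mathrm{Cov}(X_0,X_y)|\le1$.

The exponents obtained here are far from optimal, and nothing is claimed about analyticity of the free energy. For the second order relation with $h=0$, both colours percolate when $\beta$ and $\gamma$ are small, so the argument of section 3.3 does not apply. For that relation the present results concern the model with a varying field. Whether its zero field transition is sharp is not settled here, and neither is uniqueness at the parameter values fitted by Møller & Waagepetersen (1998).

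## A Appendix

This appendix proves Lemma 1. Both parts use the following counting principle.

Suppose that each image in an event $E$ has at least $n_1$ *eligible* sets of at most $b$ pixels. Suppose that each eligible set can be recoloured so that the result lies in an event $E'$ and the set is *marked* in the result. Suppose finally that an image in $E'$ has at most $n_2$ marked sets. Then

$$n_1P(E)\le\eta^{-b}\,n_2\,P(E').\tag{20}$$

Indeed, for a fixed set, finite energy gives $P(E,\text{ it is eligible})\le\eta^{-b}P(E',\text{ it is marked})$, and (20) follows by summation.

All boxes $\Lambda_t$ below are centred at $z$.

**Slots.** This is a pattern argument in the manner of Madras (1999). Fix $j\in\Lambda_r$, and let $E_l$ be the event that $j$ lies in an arm $Q$ with at most $l$ slots. On $E_l$ there are at least $cr$ pixels $i\in(k+1)\mathbf Z^2$ such that $\Lambda_k(i)$ meets $Q$ and $\Lambda_{2k}(i)\subseteq\Lambda_{2r}$.

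For such an $i$, colour $\Lambda_k(i)$ black and $\Lambda_{2k}(i)\setminus(Q\cup\Lambda_k(i))$ white. The arm of $j$ becomes exactly $Q\cup\Lambda_k(i)$. It has at most $l+9$ slots, and $i$ is one of them. Mark the boxes of radius $2k$ around the slots of this arm. Then (20) gives

$$cr\,P(E_l)\le C(l+9)\,P(E_{l+9}).$$

Hence $P(E_l)\le P(E_{l+9})/2$ for $l\le c'r$, and iteration gives $P(E_{\sqrt r})\le e^{-c''r}$. The sum over $j$ is less than $e^{-\sqrt r}/2$ for large $r$.

**The number of arms.** Let $n=\lfloor c_0\log r\rfloor$, with $c_0$ so small that $\eta^{-kn}\le\sqrt r$. Choose at least $cr$ disjoint frames $\Lambda_t\setminus\Lambda_{t-k}$ inside $\Lambda_{2r-k}\setminus\Lambda_r$. Divide each frame into at most $C'r/n$ rectangles of at most $kn$ pixels, called *bricks*. Put $t_0=4C'r/n$ and $Y=|\mathcal A(z,r)|$.

Suppose that $Y\ge t\ge t_0$. Call a brick eligible if it meets at least three arms. Every arm meets every frame, and in a given frame at most $t_0/2$ arms meet ineligible bricks. So each frame has at least $t_0/(2kn)$ eligible bricks, and there are at least $cr^2/n^2$ in all.

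Colouring an eligible brick black reduces $Y$ by at most $Cn$. The brick is then marked in the following sense: it is black, and its deletion leaves at least three black components of $\Lambda_{2r}$ which are adjacent to it and meet the rim.

Any image has at most $Cr$ marked bricks, by the counting argument of Burton & Keane (1989). To see this, contract each marked brick to a vertex, take a spanning forest of the black graph, and prune it until all leaves lie in the rim. The marked vertices then have degree at least three, so their number is at most the number of rim pixels.

Now (20) gives, for $t\ge t_0$ and large $r$,

$$P(Y\ge t)\le\frac{Cn^2}{\sqrt r}\,P(Y\ge t-Cn)\le\tfrac12P(Y\ge t-Cn).$$

Therefore $P(Y\ge2t_0)\le2^{-\lfloor t_0/(Cn)\rfloor}\le e^{-\sqrt r}/2$. Since $2t_0\le C_1r/\log r$, this completes the proof of Lemma 1. $\square$
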